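# Exact Discrete Langevin Samplers via Continuous Intermediates with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Unadjusted discrete Langevin samplers update all coordinates in parallel from gradient information, but they are biased even on log-quadratic targets. Li and Zhang proved that their sampler cDULA, which passes through a continuous intermediate, becomes correct on these targets as its stepsizes tend to zero. We show that the bias can be removed entirely at fixed stepsizes, with the same two gradient evaluations per step. Our variant, mcDULA, gives the intermediate Gaussian noise and one vector of memory. It needs no Metropolis–Hastings step and no matrix factorization. For every log-quadratic target on a finite product domain, it is reversible and its stationary bias is exactly zero. Its relative entropy decays at an explicit rate with no factor of the dimension. For Ising models on $d$ spins under the spectral condition, it reaches total variation error $\varepsilon$ with $O(\log(d/\varepsilon))$ gradient evaluations. We prove that no gradient-based algorithm has a better dependence on $d$.

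## 1. Introduction

Many discrete distributions, including Ising and Potts models, have an energy that extends smoothly to Euclidean space. Gradient-based samplers use this extension to decide where to move (Grathwohl et al., 2021). The discrete unadjusted Langevin algorithm (DULA) of Zhang et al. (2022) updates every coordinate at once. Li and Zhang (2026a) insert a continuous gradient step before this update and call the result cDULA.

The main theorem on cDULA concerns log-quadratic targets. Let $\alpha$ and $\alpha_0$ be the stepsizes of the discrete and continuous stages. In its latest form (Li and Zhang, 2026b), the theorem says that the unprojected chain is reversible, and that for $\alpha\to0$ and $\alpha_0=o(\alpha)$ its stationary law satisfies

$$\|\pi_{\alpha,\alpha_0}-\pi\|_1\le C\left[\frac{\alpha_0}{\alpha}+\exp\left(-\frac{1+(\alpha+\alpha_0)\lambda_{\min}}{2\alpha}\right)\right].\tag{1}$$

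Here $\lambda_{\min}$ is the least eigenvalue of the interaction matrix, and $C$ depends on the model. High accuracy therefore requires stepsizes at which the chain rarely moves. Rejection-free exact samplers for these targets are known, but they rely on a factorization of the shifted interaction matrix (Martens and Sutskever, 2010; Rhodes and Gutmann, 2022; Zhou and Tan, 2025).

We modify the sampler so that the right-hand side of (1) becomes zero, while it still uses only two gradients per step. Our contributions are the following.

- **Exactness.** The modified sampler is reversible and unbiased for every log-quadratic target, throughout an explicit stepsize range (Theorem 1). A modification is needed: we compute the leading bias of cDULA, with and without projection, and show that it generically cannot be tuned away (Proposition 2).
- **Convergence.** We prove entropy contraction from any initial state (Theorem 5). It gives $O(\log(d/\varepsilon))$ gradient evaluations under the spectral condition, and more generally under approximate tensorization with bounded interaction norm (Corollary 6). We also bound the error for nearly quadratic energies (Theorem 3).
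- **Optimality.** Every algorithm that queries the energy and its gradient needs $\Omega(\log d)$ queries under the spectral condition (Theorem 7). This determines how the gradient complexity of the problem depends on the dimension.

Earlier work is discussed in Appendix A, and the proofs are in Appendices B–F.

## 2. Preliminaries

The target is $\pi(\theta)\propto\exp(U(\theta))$ on a finite set $\Theta=\prod_{i=1}^d\Theta_i\subset\mathbb R^d$, where $U$ is differentiable on $\mathbb R^d$. It is *log-quadratic* if

$$U(\theta)=\theta^\top W\theta+b^\top\theta\tag{2}$$

with $W$ symmetric. We write $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues of $W$, and $D=\max_{\theta,\theta'\in\Theta}\|\theta-\theta'\|_\infty>0$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$.

**Discrete Langevin Sampling with a Continuous Intermediate** One step of cDULA is

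$$\theta^c=\operatorname{Proj}_K\Big(\theta+\frac{\alpha_0}{2}\nabla U(\theta)\Big),\qquad q(\theta'\mid\theta^c)\propto\exp\Big(-\frac1{2\alpha}\Big\|\theta'-\theta^c-\frac\alpha2\nabla U(\theta^c)\Big\|^2\Big),\tag{3}$$

where $K\supset\Theta$ is closed and convex and $\theta'\in\Theta$. The unprojected chain has $K=\mathbb R^d$, and $\alpha_0=0$ gives DULA.

**Entropy Inequalities** Write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. A law $\rho$ on $\mathbb R^d$ has *log-Sobolev constant* $C_{\rm LS}$ if

$$\operatorname{Ent}_\rho f\le\frac{C_{\rm LS}}2\int\frac{\|\nabla f\|^2}{f}\,d\rho$$

for all $C^1$ functions $f$ bounded between two positive constants. We use the following standard facts (see Bakry et al., 2014).

- If $-\nabla^2\log\rho\succeq aI$ with $a>0$, then $1/a$ is a log-Sobolev constant (Bakry–Émery).
- Multiplying the density by $e^\psi$ and renormalizing multiplies the constant by at most $e^{\sup\psi-\inf\psi}$ (Holley–Stroock).
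- The inequality tensorizes, and its constants add under convolution.
- For $f\ge0$, we have $\mathbb E[fX]\le\operatorname{Ent}f+\mathbb Ef\,\log\mathbb Ee^X$.

The target satisfies *approximate tensorization* with constant $C_{\rm AT}\ge1$ if

$$\operatorname{Ent}_\pi f\le C_{\rm AT}\sum_i\mathbb E_\pi\operatorname{Ent}(f\mid\theta_{-i})\qquad\text{for all }f\ge0.$$

The uniform law has constant $1$. Comparing with it through the formula $\operatorname{Ent}f=\inf_{c>0}\mathbb E[f\log(f/c)-f+c]$, whose integrand is nonnegative, shows that $C_{\rm AT}=\max\pi/\min\pi$ is always admissible.

## 3. Discrete Langevin Sampler via Continuous Intermediates with Memory

### 3.1. The Limitation of Deterministic Intermediates

The update (3) has two sources of bias. Coordinates that move together ignore their interaction, and the ascent step sharpens the target as a lower temperature would. Proposition 2 computes both effects.

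A random intermediate can avoid them. For the target (2), suppose that $M=\alpha^{-1}I+2W$ is positive definite. If $\theta\sim\pi$ and $\theta^c\mid\theta\sim\mathcal N(\theta,M^{-1})$, then the coordinates of $\theta$ are independent given $\theta^c$. This is the Hubbard–Stratonovich transformation. Drawing $\theta^c$ afresh calls for a square root of $M^{-1}$, whereas gradients supply only products with $M$. We instead preserve the law of the intermediate from one step to the next.

### 3.2. Continuous Intermediates via Noise and Memory

The state is a pair $(\theta,m)\in\Theta\times\mathbb R^d$. We add the memory $m$ and isotropic noise to the ascent step, and do not project:

$$\theta^c=\theta+\frac{\alpha_0}2\nabla U(\theta)+m+\sqrt{\frac{\alpha_0}2}\,\xi,\qquad\xi\sim\mathcal N(0,I).\tag{4}$$

### 3.3. Discrete and Memory Updates

The discrete update is that of (3) with the gradient coefficient doubled. It still factorizes over coordinates:

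$$\tilde q(\theta'\mid\theta^c)\propto\exp\Big(-\frac1{2\alpha}\big\|\theta'-\theta^c-\alpha\nabla U(\theta^c)\big\|^2\Big),\qquad\theta'\in\Theta.\tag{5}$$

The memory is then updated with the gradient already computed:

$$m'=-m-\alpha_0\nabla U(\theta^c)+\Big(1-\frac{\alpha_0}{2\alpha}\Big)(2\theta^c-\theta-\theta').\tag{6}$$

> **Algorithm 1: cDULA with memory (mcDULA)**
>
> **Input:** stepsizes $\alpha,\alpha_0$ and any $\theta_0\in\Theta$. By default, $m_0=-\frac{\alpha_0}2\nabla U(\theta_0)$.
>
> **For** $n=0,1,2,\dots$
> 1. Compute $\theta_n^c$ from $(\theta_n,m_n)$ by (4).
> 2. Draw the coordinates of $\theta_{n+1}$ in parallel from (5).
> 3. Compute $m_{n+1}$ by (6).
>
> **Output:** $\{\theta_n\}$.

As in cDULA, each iteration evaluates the gradient once at $\theta_n$ and once at $\theta_n^c$.

## 4. Theoretical Analysis

We begin with exactness on log-quadratic targets and its stability under perturbation. We then bound the convergence time and show that its dependence on the dimension is optimal.

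### 4.1. The Log-Quadratic Case

Set

$$\tau=\frac{\alpha_0}2,\qquad M=\frac1\alpha I+2W,\qquad A=\tau M,\qquad B=I-A,$$

and let $\beta$ be the least eigenvalue of $B$. We require $\alpha,\alpha_0>0$ and

$$\frac1\alpha+2\lambda_{\min}>0,\qquad\alpha_0\Big(\frac1\alpha+2\lambda_{\max}\Big)<2.\tag{7}$$

This says that $A$ and $B$ are positive definite. It holds whenever $0<\alpha_0\le\alpha<1/(2\|W\|)$.

**Theorem 1.** *Let $\pi$ be log-quadratic on any finite product domain, and assume (7). Then:*

*(i) The mcDULA chain $(\theta_n,m_n)$ is reversible with respect to the law $\nu$ defined by*

$$\theta\sim\pi,\qquad m\mid\theta\sim\mathcal N\big(-\tau\nabla U(\theta),\,M^{-1}-\tau I\big).$$

*(ii) The law $\nu$ is the unique stationary distribution, and the chain converges to it geometrically in total variation from every initial state. In particular, the stationary law $\tilde\pi_{\alpha,\alpha_0}$ of $\theta_n$ satisfies*

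$$\|\tilde\pi_{\alpha,\alpha_0}-\pi\|_1=0.$$

There is no assumption on the temperature, the field or the alphabets. Condition (7) holds eventually in the regime $\alpha\to0$, $0<\alpha_0=o(\alpha)$ of (1). It also holds at $(\alpha,\alpha_0)=(0.4,0.2)$ for the lattice models sampled by Li and Zhang (2026a), where $\|W\|\le0.8$.

For cDULA itself, a sharper analysis cannot remove the bias.

**Proposition 2.** *Fix a log-quadratic target on $\{-1,1\}^d$ with $W_{ii}=0$ for all $i$. Let $\pi_{\alpha,\alpha_0}$ be the stationary law of (3). Put $\chi=1$ if $K=\mathbb R^d$ and $\chi=\frac12$ if $K=[-1,1]^d$, and set*

$$r=\alpha_0/\alpha,\qquad\delta=e^{-2/\alpha},\qquad G(\theta)=\sum_ie^{-\theta_i\partial_iU(\theta)}.$$

*As $\alpha\to0$ with $0\le\alpha_0=o(\alpha)$,*

$$\frac{\pi_{\alpha,\alpha_0}}{\pi}=1+\chi r\,(U-\mathbb E_\pi U)+\delta\,(G-\mathbb E_\pi G)+o(r+\delta).$$

*For $d\ge2$ and Lebesgue-almost every such $(W,b)$, the bias $\|\pi_{\alpha,\alpha_0}-\pi\|_1$ therefore has exact order $r+\delta$.*

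The term $\alpha_0/\alpha$ in (1), which is absent from the first version of the theorem (Li and Zhang, 2026a), is thus necessary. Projection halves its leading coefficient but does not remove it.

### 4.2. Extension to Nearly Quadratic Targets

Suppose that, for some symmetric $W$ and some $b$,

$$\|\nabla U(x)-(2Wx+b)\|_1\le\epsilon\qquad\text{for all }x\in\mathbb R^d.\tag{8}$$

Let $\pi'$ be the log-quadratic law with parameters $(W,b)$. Let $H<\infty$ and $\gamma<1$ be the constants that Theorem 5 below assigns to $\pi'$.

**Theorem 3.** *Under (7) and (8), Algorithm 1 with the default $m_0$ satisfies, for $n\ge2$,*

$$\|\operatorname{Law}(\theta_n)-\pi\|_1\le\sqrt{2H}\,\gamma^{(n-3)/4}+\epsilon\left(\frac D2+\frac1\beta\sqrt{n\Big(2\alpha_0+\frac{D^2}4\Big)}\right).$$

At fixed stepsizes, a suitable $n$ of order $\log(1/\epsilon)$ gives error $O(\epsilon\sqrt{\log(1/\epsilon)})$. No stepsize error remains as $\epsilon\to0$, in contrast with Theorem 2 of Li and Zhang (2026a). Ours is a finite-time bound, and it assumes (8) on $\mathbb R^d$ rather than only on $\Theta$.

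### 4.3. Non-asymptotic Convergence

We return to log-quadratic targets under (7). Fix any $L\ge\|M\|$. The rate is governed by the stationary law of the intermediate,

$$\rho=\pi*\mathcal N(0,M^{-1}).$$

**Lemma 4.** *If $\pi$ satisfies approximate tensorization with constant $C_{\rm AT}$, then $\rho$ has a log-Sobolev constant*

$$C_{\rm LS}\le\|M^{-1}\|+\frac{2C_{\rm AT}}L\,e^{LD^2/4}.$$

*In particular, $\rho$ always has a finite log-Sobolev constant.*

**Theorem 5.** *Let $C_{\rm LS}$ be a log-Sobolev constant of $\rho$, and define*

$$\Gamma=\Big(C_{\rm LS}+\frac\tau\beta\Big)\Big(\frac1{4\tau}+\frac5{16}D^2L^2\Big),\qquad\gamma=\frac\Gamma{1+\Gamma},\qquad H=d\Big(2LD^2+\frac32\Big)-\frac12\log\det(4AB).$$

*(i) **Entropy decay.** For every $\theta_0$, the default $m_0$, and $n\ge2$,*

$$\operatorname{KL}(\operatorname{Law}(\theta_n)\,\|\,\pi)\le\operatorname{KL}(\operatorname{Law}(\theta_n,m_n)\,\|\,\nu)\le H\gamma^{(n-3)/2}.$$

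*For any other $m_0\in\mathbb R^d$, the same holds with another finite $H$.*

*(ii) **Variance of averages.** In stationarity, every $f:\Theta\to\mathbb R$ satisfies*

$$\mathbb E\Big(\frac1n\sum_{j=1}^nf(\theta_j)-\mathbb E_\pi f\Big)^2\le\frac{8(1+\Gamma)}n\operatorname{Var}_\pi f.$$

**Corollary 6.** *Let $0<\varepsilon\le\frac12$. In each case below, Algorithm 1 with any $\theta_0$ and the default $m_0$ satisfies $\|\operatorname{Law}(\theta_n)-\pi\|_{\rm TV}\le\varepsilon$.*

*(i) **Spectral condition.** Let $\Theta=\{-1,1\}^d$ and $0\preceq2W\preceq(1-1/\kappa)I$, with $\kappa\ge1$ and $b$ arbitrary. Take $\alpha=2\kappa$, $\alpha_0=1$ and*

$$n\ge3+20\kappa\log(5\kappa d/\varepsilon^2).$$

*(ii) **Approximate tensorization.** Let $\Theta$ be any finite product domain. Take $\alpha_0=\alpha\le1/(4\|W\|)$ and*

$$n\ge3+14\,C_{\rm AT}\,e^{D^2/\alpha}\log\frac{d\,(2+3D^2/\alpha)}{2\varepsilon^2}.$$

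On $\{-1,1\}^d$, adding a multiple of $I$ to $W$ leaves $\pi$ unchanged. Case (i) therefore covers every Ising model for which the spectrum of $2W$ lies in a known interval of length less than one.

In case (i) with $\kappa$ fixed, the sampler of Chen et al. (2025) takes parallel time $O(\log^4(d/\varepsilon))$ on $\tilde O(d^3/\varepsilon^2)$ processors. With unit-cost scalar operations and random draws, Algorithm 1 takes parallel time $O(\log d\,\log(d/\varepsilon))$ on $O(d^2)$ processors. By Theorem 5(ii), its stationary cost per effective sample is $O(\kappa)$ gradient evaluations in every dimension.

### 4.4. Optimality of the Dimension Dependence

**Theorem 7.** *There are universal constants $c,\varepsilon_1,\kappa_0>0$ such that the following holds for each $\kappa\ge\kappa_0$ and all sufficiently large $d$. Suppose that a randomized algorithm adaptively queries $(U,\nabla U)$ at points of $\mathbb R^d$, and samples every target of Corollary 6(i) within total variation distance $\varepsilon_1$. Then it makes at least $c\sqrt\kappa\log d$ queries in the worst case.*

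For fixed $\kappa\ge\kappa_0$ and $d^{-O(1)}\le\varepsilon\le\varepsilon_1$, the gradient complexity thus has exact order $\log d$, and mcDULA attains it.

## 5. Conclusions

With noise and one vector of memory, a sampler with continuous intermediates becomes exact on all log-quadratic targets at no extra gradient cost. Under the spectral condition, its gradient complexity is optimal in the dimension. Our upper and lower bounds do not match in $\kappa$, where they scale as $\kappa$ and $\sqrt\kappa$. For non-quadratic energies we prove only a perturbation bound. We have not evaluated the sampler empirically.

## References

N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. arXiv:2407.16104, 2024.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.

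P. Caputo, F. Münch, and J. Salez. Entropy and curvature: beyond the Peres–Tetali conjecture. arXiv:2401.17148, 2024.

H.-B. Chen, S. Chewi, and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *Journal of Functional Analysis*, 281, 2021.

X. Chen, H. Liu, Y. Yin, and X. Zhang. Efficient parallel Ising samplers via localization schemes. arXiv:2505.05185, 2025.

Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163, 2022.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023. arXiv:2304.02599.

P. Dai Pra, B. Scoppola, and E. Scoppola. Sampling from a Gibbs measure with pair interaction by means of PCA. *Journal of Statistical Physics*, 149, 2012.

A. Gissler, S. Saremi, and F. Bach. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.

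W. Grathwohl, K. Swersky, M. Hashemi, D. Duvenaud, and C. Maddison. Oops I took a gradient: scalable sampling for discrete distributions. *ICML*, 2021.

H. Lee. Parallelising Glauber dynamics. arXiv:2307.07131, 2023.

B. Leimkuhler and C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Applied Mathematics Research eXpress*, 2013.

G. Li and R. Zhang. Accelerating discrete Langevin samplers via continuous intermediates. *ProbML*, 2026a.

G. Li and R. Zhang. Accelerating discrete Langevin samplers via continuous intermediates. Revised version, arXiv:2612.09123, 2026b.

J. Martens and I. Sutskever. Parallelizable sampling of Markov random fields. *AISTATS*, 2010.

B. Rhodes and M. Gutmann. Enhanced gradient-based MCMC in discrete spaces. arXiv:2208.00040, 2022.

R. Zhang, X. Liu, and Q. Liu. A Langevin-like sampler for discrete distributions. *ICML*, 2022.

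Y. Zhou and Z. Tan. Preconditioned Discrete-HAMS: a second-order irreversible discrete sampler. arXiv:2507.21982, 2025.

D. Zimmermann. Logarithmic Sobolev inequalities for mollified compactly supported measures. *Journal of Functional Analysis*, 265, 2013.

## A. Related Work

**Unadjusted Discrete Samplers** Zhang et al. (2022) proved reversibility and asymptotic correctness of DULA on log-quadratic targets, and Li and Zhang (2026a,b) treated continuous intermediates. For Ising models, the DULA kernel had appeared as a probabilistic cellular automaton in Dai Pra et al. (2012). They found its stationary law, which we use in Appendix C. They also proved that its bias vanishes when $\delta^2d\to0$ under Dobrushin's condition. Gissler et al. (2026) analyze such samplers as discretizations of Glauber dynamics, a view that Appendix C also takes. These results control a nonzero bias, whereas mcDULA has none.

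**Gaussian Auxiliary Variables** Martens and Sutskever (2010) used the Hubbard–Stratonovich transformation for parallel sampling. The preconditioned samplers of Rhodes and Gutmann (2022) and Zhou and Tan (2025) build on it, and are rejection-free on quadratic energies when supplied with $W$ and a matrix factorization. The two-block Gibbs sampler for $(\theta,\theta^c)$ is also known as restricted Gaussian dynamics (Chen and Eldan, 2022). Chen et al. (2025) implement it by approximating each Gaussian draw, improving on the parallel sampler of Lee (2023). Using a Krylov method for each draw (see Chewi et al., 2023) would cost $O(\log^2(d/\varepsilon))$ gradients in total at fixed $\kappa$, and the chain would still be approximate.

**Integrators That Are Exact on Gaussians** For quadratic $U$, eliminating the memory from Algorithm 1 gives

$$\theta^c_{n+1}=\theta^c_n+\alpha_0M\Big(\frac{\theta_n+\theta_{n+1}}2-\theta^c_n\Big)+\sqrt{2\alpha_0}\,\frac{\xi_n+\xi_{n+1}}2.$$

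With the discrete state frozen, this is the scheme of Leimkuhler and Matthews (2013), whose exactness on Gaussian targets is well known. Our construction borrows that mechanism. The new point is that exactness survives a discrete resampling at every step when consecutive discrete states are averaged in the same way as the noise.

**Functional Inequalities** The log-concavity argument in Corollary 6(i) is due to Bauerschmidt and Bodineau (2019). Log-Sobolev inequalities for Gaussian convolutions of bounded measures go back to Zimmermann (2013); see also Chen et al. (2021). Approximate tensorization is known for several models beyond the spectral condition (for example, Anari et al., 2024). Theorem 5 adapts the reverse local log-Sobolev inequality for diffusions (Bakry et al., 2014) to two steps of our chain. Caputo et al. (2024) give a related route from local regularity to entropy contraction.

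## B. Proof of Theorem 1

*Proof.* The matrices $M,A,B$ commute, and $\Sigma:=M^{-1}-\tau I=\tau BA^{-1}$ is positive definite. Write $y=\theta^c$. Expanding the square in (5) gives

$$\tilde q(\theta\mid y)\propto\exp\Big((My+b)^\top\theta-\frac{\|\theta\|^2}{2\alpha}\Big).\tag{9}$$

The exponent differs from $U(\theta)-\frac12(y-\theta)^\top M(y-\theta)$ by a function of $y$ alone. Hence

$$\pi(\theta)\,\mathcal N(y;\theta,M^{-1})=\rho(y)\,\tilde q(\theta\mid y).\tag{10}$$

**Change of variables.** Put $w=m+\tau\nabla U(\theta)$ and $u=w+B\theta$. For every $x$ we have $Bx+\tau\nabla U(x)=(1-\tau/\alpha)x+\tau b$, so

$$u=m+(1-\tau/\alpha)\theta+\tau b.\tag{11}$$

By (6), $u+u'=2[(1-\tau/\alpha)y+\tau b-\tau\nabla U(y)]=2By$. In the coordinates $X=(\theta,u)$, one step is therefore

$$y=u+A\theta+\sqrt\tau\,\xi,\qquad\theta'\sim\tilde q(\cdot\mid y),\qquad u'=2By-u.\tag{12}$$

Setting $v=By-u$, we have $u=By-v$ and $u'=By+v$.

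**Reversibility.** Under $\nu$, the variables $\theta\sim\pi$ and $w\sim\mathcal N(0,\Sigma)$ are independent. Then

$$y-\theta=w+\sqrt\tau\,\xi,\qquad v=\sqrt\tau\,B\xi-Aw$$

are jointly Gaussian, centered, and independent of $\theta$. Their covariances are

$$\operatorname{Cov}(y-\theta)=\Sigma+\tau I=M^{-1},\qquad\operatorname{Cov}(v)=\tau B^2+A^2\Sigma=\tau B,$$

and their cross-covariance is $\tau B-A\Sigma=0$. By (10), the joint density of $(\theta,\theta',y,v)$ is

$$\rho(y)\,\tilde q(\theta\mid y)\,\tilde q(\theta'\mid y)\,\mathcal N(v;0,\tau B).\tag{13}$$

This density is invariant under $(\theta,\theta',y,v)\mapsto(\theta',\theta,y,-v)$. That map exchanges $X$ and $X'=(\theta',u')$ and fixes $y$. Thus

$$(X,y,X')\overset{d}{=}(X',y,X),\tag{14}$$

which proves (i).

**Convergence.** Lemma 4 and Theorem 5(i) are proved in Appendix E using only the facts above. With Pinsker's inequality, they give geometric convergence to $\nu$ from every state. This implies uniqueness and proves (ii). ∎

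## C. Proof of Proposition 2

*Proof.* Let $s_i=-\theta_i\partial_iU(\theta)$, and let $\theta^S$ be $\theta$ with the coordinates in $S$ flipped. Since $W_{ii}=0$,

$$U(\theta^{\{i\}})-U(\theta)=2s_i,\qquad s_i(\theta^{\{i\}})=-s_i(\theta).$$

Set $\phi(s)=s$ without projection and $\phi(s)=\max(s,0)$ with projection. In both cases $\phi(s)-\phi(-s)=2\chi s$. For small $\alpha_0\ge0$, we have $\theta_i^c=\theta_i(1-\frac{\alpha_0}2\phi(s_i))$. By (3), the odds of flipping coordinate $i$ are

$$o_i=\delta\exp\Big(s_i+r\phi(s_i)+\alpha_0\theta_i\sum_jW_{ij}\theta_j\phi(s_j)\Big).$$

The transition matrix is $T(\theta,\theta^S)=\prod_{i\in S}o_i/\prod_i(1+o_i)$.

Regard $(\delta,r,\alpha_0)$ as three independent parameters. The generator $(T-I)/\delta$ extends analytically to a neighborhood of the origin. At the origin it flips single coordinates at rates $e^{s_i}$, so it is irreducible. By the Markov chain tree theorem, the stationary vector is a rational function of the entries whose denominator is positive there. The stationary vector $p(\delta,r,\alpha_0)$ is therefore analytic near the origin. We compute it along two axes.

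At $(0,r,0)$, the ratio of the forward and backward rates for a flip of $i$ is $e^{2s_i(1+\chi r)}$. Hence $p(0,r,0)\propto\pi e^{\chi rU}$.

At $(\delta,0,0)$, the expression

$$e^{U(\theta)}\prod_{i\in S}o_i=\delta^{|S|}\exp\Big(\theta^\top W\theta^S+\tfrac12b^\top(\theta+\theta^S)\Big)$$

is symmetric in $\theta$ and $\theta^S$. Hence $p(\delta,0,0)\propto\pi\prod_i(1+\delta e^{s_i})$.

Taylor's theorem gives the stated expansion with remainder $O(\alpha_0+r^2+\delta^2)$. This is $o(r+\delta)$ because $\alpha_0=\alpha r$.

If $1,U,G$ are linearly independent on $\Theta$, equivalence of norms on $\mathbb R^2$ shows that the bias has order $r+\delta$. When $W=0$ and $b_1>b_2>0$, we have $G=\sum_i(\cosh b_i-\theta_i\sinh b_i)$. Independence then holds because $\sinh(t)/t$ is strictly increasing for $t>0$. The Gram determinant of $1,U,G$ is thus a nonzero analytic function of $(W,b)$, and it vanishes only on a null set. ∎

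## D. Proof of Theorem 3

*Proof.* Put $e(x)=\nabla U(x)-2Wx-b$, so that $\|e(x)\|\le\epsilon$. Define $u_n$ by (11) and write $y_n=\theta_n^c$. Then $u_0=B\theta_0-\tau e(\theta_0)$, and

$$y_n=u_n+A\theta_n+\tau e(\theta_n)+\sqrt\tau\,\xi_n,\qquad u_{n+1}=2By_n-u_n-2\tau e(y_n).$$

The state $\theta_{n+1}$ is drawn from (9) with the field $My_n+b$ replaced by $My_n+b+e(y_n)$.

We move the error in the deterministic update into the next Gaussian draw. Set

$$g_0=\tfrac12e(\theta_0),\qquad g_{n+1}=e(y_n),\qquad\hat u_n=u_n+2\tau g_n,\qquad\hat y_n=y_n+\tau B^{-1}g_n.$$

Then $\hat u_0=B\theta_0$, $\hat u_{n+1}=2B\hat y_n-\hat u_n$, and

$$\hat y_n=\hat u_n+A\theta_n+\sqrt\tau\,\xi_n+\tau\big[e(\theta_n)+(B^{-1}-2I)g_n\big].$$

The field for $\theta_{n+1}$ is $M\hat y_n+b+[e(y_n)-AB^{-1}g_n]$.

Thus $(\theta_n,\hat u_n,\hat y_n)$ follows the chain (12) for $\pi'$ from its default start, apart from the two bracketed terms. Each is determined by the variables drawn before it, since $y_n$ and $g_n$ can be recovered recursively from the $\hat y_j$.

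Since $\|B^{-1}-2I\|\le1/\beta$, the Gaussian mean is shifted by at most $2\tau\epsilon/\beta$. This costs relative entropy at most $\alpha_0\epsilon^2/\beta^2$.

Since $\|AB^{-1}\|=1/\beta-1$, the field is shifted by at most $\epsilon/\beta$. As a function of the field, the log-normalizer of (9) has Hessian at most $\frac{D^2}4I$. The discrete draw therefore costs at most $D^2\epsilon^2/(8\beta^2)$.

By the chain rule and Pinsker's inequality, the laws of $\theta_n$ under the two chains differ in $\ell_1$ by at most

$$\frac\epsilon\beta\sqrt{n(2\alpha_0+D^2/4)}.$$

By Theorem 5, the unperturbed chain is within $\sqrt{2H}\gamma^{(n-3)/4}$ of $\pi'$.

Finally, (8) shows that $\log(\pi/\pi')$ has oscillation at most $D\epsilon$ on $\Theta$. Its variance under any law is then at most $D^2\epsilon^2/4$. Integrating along the exponential family from $\pi'$ to $\pi$ gives $\operatorname{KL}(\pi\|\pi')\le D^2\epsilon^2/8$, so $\|\pi-\pi'\|_1\le D\epsilon/2$. Adding the three bounds proves the theorem. ∎

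## E. Proof of Lemma 4, Theorem 5 and Corollary 6

*Proof of Lemma 4.* Put $t=1/L$.

**One coordinate.** Let $\lambda$ be a law supported in an interval of length $D$. The density of $\lambda*\mathcal N(0,t)$ is proportional to $e^{-x^2/(2t)+\psi(x)}$, where

$$\psi(x)=\log\int e^{xs/t-s^2/(2t)}\lambda(ds).$$

The function $\psi$ is convex, and $\psi'$ takes values in an interval of length $D/t$. Its average $\bar\psi(x)=\frac1{2D}\int_{-D}^D\psi(x+s)\,ds$ therefore satisfies

$$\bar\psi''\le\frac1{2t},\qquad0\le\bar\psi-\psi\le\frac1{2D}\int_0^D\frac{sD}t\,ds=\frac{D^2}{4t}.$$

By Bakry–Émery and Holley–Stroock, $\lambda*\mathcal N(0,t)$ has log-Sobolev constant $c_1=2te^{D^2/(4t)}$.

**All coordinates.** Let $Y=\theta+\sqrt t\,\xi$, with $\theta\sim\pi$ and $\xi$ an independent standard Gaussian vector. Given $f$, put $F(\theta)=\mathbb E[f(Y)\mid\theta]$ and $\mathcal I_i=\mathbb E[(\partial_if(Y))^2/f(Y)]$. The chain rule and the Gaussian log-Sobolev inequality give

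$$\operatorname{Ent}f(Y)\le\operatorname{Ent}_\pi F+\frac t2\sum_i\mathcal I_i.$$

Given $\theta_{-i}$, the vector $Y_{-i}$ is independent of $(\theta_i,Y_i)$, and $Y_i$ has a law of the form just treated. Convexity of $\operatorname{Ent}$ and Jensen's inequality yield

$$\mathbb E\operatorname{Ent}(F\mid\theta_{-i})\le\mathbb E\operatorname{Ent}\big(f(Y)\mid\theta_{-i},Y_{-i}\big)\le\frac{c_1}2\mathcal I_i.$$

By approximate tensorization, the law of $Y$ has constant $t+C_{\rm AT}c_1$. The law $\rho$ is its convolution with $\mathcal N(0,M^{-1}-tI)$, which adds at most $\|M^{-1}\|-t$. ∎

*Proof of Theorem 5.* Use the notation of Appendix B and set $z_n=(y_n,v_n)$. The process alternates between two Markov kernels:

- $K_1$ takes $X_n$ to $z_n$ by drawing $y_n$ and setting $v_n=By_n-u_n$.
- $K_2$ takes $z_n$ to $X_{n+1}$ by drawing $\theta_{n+1}$ and setting $u_{n+1}=By_n+v_n$.

The chain $X_n$ has kernel $P=K_1K_2$, and $z_n$ has kernel $Q=K_2K_1$. By (13), $K_1$ maps $\nu$ to $\mu=\rho\otimes\mathcal N(0,\tau B)$, and $K_2$ maps $\mu$ to $\nu$.

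**Time reversal.** In stationarity, (14) and the Markov property show that $y_0$ and $y_1$ are independent and identically distributed given $X_1$. Also,

$$z_0=(y_0,\,u_1-By_0),\qquad z_1=(y_1,\,By_1-u_1).$$

Exchanging $y_0$ and $y_1$ gives $(z_0,z_1)\overset d=(Rz_1,Rz_0)$, where $R(y,v)=(y,-v)$. Hence the adjoint of $Q$ in $L^2(\mu)$ is $RQR$.

**The two-step score.** Fix $z_0=(y_0,v_0)$. Up to a factor independent of $z_0$, the density of $(\theta_1,u_2,\theta_2)$ is

$$\tilde q(\theta_1\mid y_0)\,\exp\Big(-\frac{\|y_1-u_1-A\theta_1\|^2}{2\tau}\Big)\,\tilde q(\theta_2\mid y_1),$$

where $u_1=By_0+v_0$ and $y_1=\frac12B^{-1}(u_1+u_2)$. Given $(\theta_1,u_2,\theta_2)$, the law of $z_2$ does not depend on $z_0$.

Differentiate with respect to $z_0$ in a direction $(a,a')$, holding $(\theta_1,u_2,\theta_2)$ fixed. With $h=a+B^{-1}a'$, the derivatives of $u_1$ and $y_1$ are $Bh$ and $h/2$. Let $\bar\theta(y)$ be the mean of $\tilde q(\cdot\mid y)$. By (9), the derivative of the log-density is

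$$S=(Ma)^\top\big(\theta_1-\bar\theta(y_0)\big)-\frac1{\sqrt\tau}\big((\tfrac12I-B)h\big)^\top\xi_1+\frac12(Mh)^\top\big(\theta_2-\bar\theta(y_1)\big).$$

Each term is centered given the earlier draws. Apply Hoeffding's lemma to the conditionally independent coordinates of $\theta_2$, then the Gaussian moment formula to $\xi_1$, then Hoeffding's lemma to $\theta_1$. Since $\|\frac12I-B\|\le\frac12$, we obtain for all real $t$

$$\log\mathbb Ee^{tS}\le\frac{t^2}2\Big(\frac{D^2L^2}4\|a\|^2+\frac1{4\tau}\|h\|^2+\frac{D^2L^2}{16}\|h\|^2\Big).$$

Restrict to directions satisfying

$$\|a\|^2/C_{\rm LS}+a'^\top(\tau B)^{-1}a'\le1.\tag{15}$$

By Cauchy–Schwarz, both $\|a\|^2$ and $\|h\|^2$ are then at most $C_{\rm LS}+\tau/\beta$. Hence $\log\mathbb Ee^{tS}\le\Gamma t^2/2$.

**Entropy contraction.** Let $f$ be measurable and bounded between two positive constants. Set $F=Q^2f$ and $\mathcal E=Q^2(f\log f)-F\log F$. The Gaussian factor permits differentiation under the integral, so $F$ is $C^1$ and $\partial_{(a,a')}F=\mathbb E[f(z_2)S]$. The last entropy inequality listed in Section 2 gives

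$$t\,\partial_{(a,a')}F\le\mathcal E+\tfrac12\Gamma t^2F.$$

Optimizing over $t$ and over the directions (15) yields

$$C_{\rm LS}\|\nabla_yF\|^2+\tau\,\nabla_vF^\top B\,\nabla_vF\le2\Gamma F\mathcal E.$$

The log-Sobolev inequality for the product $\mu$ bounds $\operatorname{Ent}_\mu F$ by the $\mu$-integral of the left side divided by $2F$. Since $\mu$ is invariant,

$$\operatorname{Ent}_\mu F\le\Gamma\int\mathcal E\,d\mu=\Gamma(\operatorname{Ent}_\mu f-\operatorname{Ent}_\mu F).$$

Therefore

$$\operatorname{Ent}_\mu(Q^2f)\le\gamma\operatorname{Ent}_\mu f.\tag{16}$$

Truncation and lower semicontinuity extend (16) to every integrable $f\ge0$ of finite entropy.

Over two steps, densities relative to $\mu$ evolve by $RQ^2R$, and $R$ preserves $\mu$. Thus $\operatorname{KL}(\operatorname{Law}(z_n)\|\mu)$ contracts by $\gamma$ every two steps. Data processing along $X_1\to z_1\to z_{n-1}\to X_n$ gives

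$$\operatorname{KL}(\operatorname{Law}(X_n)\|\nu)\le\gamma^{\lfloor(n-2)/2\rfloor}\operatorname{KL}(\operatorname{Law}(X_1)\|\nu).\tag{17}$$

**The first step.** From a deterministic $X_0$, the vector $u_1$ is Gaussian with covariance $4\tau B^2$ and determines $y_0$. Comparing densities,

$$\operatorname{KL}(\operatorname{Law}(X_1)\|\nu)=\mathbb E\log\frac{\tilde q(\theta_1\mid y_0)}{\pi(\theta_1)}+\frac12\mathbb E\,w_1^\top\Sigma^{-1}w_1-\frac d2-\frac12\log\det(4AB).$$

By (10), the logarithm in the first term is at most $\frac12\max_{\vartheta\in\Theta}(y_0-\vartheta)^\top M(y_0-\vartheta)$. The whole expression is therefore finite.

For the default memory we have $w_0=0$, so

$$y_0=\theta_0+\sqrt\tau\,\xi_0,\qquad w_1=B(\theta_0-\theta_1+2\sqrt\tau\,\xi_0).$$

Use $\tau M\preceq I$, $B\Sigma^{-1}B=BM\preceq LI$, and $4\tau BM=4AB\preceq I$. Each of the first two terms is then at most $LD^2d+\mathbb E\|\xi_0\|^2=d(LD^2+1)$. The total is at most $H$, and (17) proves (i).

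**Variance.** Apply (16) to $1+tf$, for bounded $f$ of mean zero, and let $t\to0$. This shows that $Q^2$ has norm at most $\gamma^{1/2}$ on the mean-zero subspace of $L^2(\mu)$. Let $\omega$ be the norm of $P$ on the mean-zero subspace of $L^2(\nu)$. Since $P$ is self-adjoint and $P^{2k+1}=K_1Q^{2k}K_2$, we have $\omega^{2k+1}\le\gamma^{k/2}$ for all $k$. Hence

$$\omega\le\gamma^{1/4}\le1-\frac1{4(1+\Gamma)}.$$

Summing covariances bounds the variance of the average by $\frac{1+\omega}{1-\omega}\operatorname{Var}_\pi(f)/n$, which proves (ii). ∎

*Proof of Corollary 6.* By Theorem 5, Pinsker's inequality and $\gamma\le e^{-1/(1+\Gamma)}$, it suffices to take

$$n\ge3+2(1+\Gamma)\log\frac H{2\varepsilon^2},$$

where $\Gamma$ and $H$ may be replaced by upper bounds.

(i) The spectrum of $M$ lies in $[\frac1{2\kappa},1-\frac1{2\kappa}]$. Thus (7) holds with $\tau=\frac12$, $\beta\ge\frac12$ and $4AB\succeq\frac1{2\kappa}I$. Also $D=2$, and we may take $L=1$. The spins are independent given $y$, so

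$$-\nabla^2\log\rho(y)=M-M\operatorname{Cov}(\theta\mid y)M\succeq M-M^2\succeq\frac1{4\kappa}I.$$

We may therefore take $C_{\rm LS}=4\kappa$. This gives

$$1+\Gamma\le1+\tfrac74(4\kappa+1)\le10\kappa,\qquad H\le d\big(\tfrac{19}2+\tfrac12\log2\kappa\big)\le10\kappa d.$$

(ii) The spectrum of $A$ lies in $[\frac14,\frac34]$. Take $L=\frac3{2\alpha}$ and put $x=D^2/\alpha$. Lemma 4 gives

$$\Gamma\le\Big(4+\frac43C_{\rm AT}e^{3x/8}\Big)\Big(\frac12+\frac{45}{64}x\Big)\le\frac{16}3C_{\rm AT}e^{3x/8}\cdot\frac98e^{5x/8}=6C_{\rm AT}e^x.$$

Thus $1+\Gamma\le7C_{\rm AT}e^x$. Since $4AB\succeq\frac34I$, we also have $H\le d(3x+2)$. ∎

## F. Proof of Theorem 7

We use the following form of the Gaussian lower bound of Chewi et al. (2023, Theorems 3 and 45).

> There are universal constants $c_0,\varepsilon_0,\kappa_0>0$ such that the following holds for each $\kappa\ge\kappa_0$ and all sufficiently large $k$. A randomized algorithm that samples $\mathcal N(0,\Lambda^{-1})$ within total variation distance $\varepsilon_0$, for every $k\times k$ matrix with $\kappa^{-1}I\preceq\Lambda\preceq I$, needs at least $c_0\sqrt\kappa\log k$ adaptive matrix–vector products with $\Lambda$ in the worst case.

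*Proof.* We embed this problem in a block Curie–Weiss model. Its Gaussian limit is classical for a fixed number of blocks, and we need a version in which that number grows.

Let $k=\lfloor d^{1/4}\rfloor$ and $N=k^3$, and choose $k$ disjoint blocks of $N$ coordinates. Let the rows of $E\in\mathbb R^{k\times d}$ be their indicators divided by $\sqrt N$, so that $EE^\top=I$. Define

$$2W=E^\top(I-\Lambda)E,\qquad b=0.$$

Then $0\preceq2W\preceq(1-1/\kappa)I$, and one product with $\Lambda$ answers a query to $(U,\nabla U)$.

For $\theta\sim\pi$, let $Y$ be $E\theta$ plus an independent uniform vector in $[-N^{-1/2},N^{-1/2}]^k$. We claim that, for fixed $\kappa$,

$$\sup_\Lambda\|\operatorname{Law}(Y)-\mathcal N(0,\Lambda^{-1})\|_{\rm TV}\to0\qquad\text{as }d\to\infty.\tag{18}$$

Given (18), an Ising sampler with error $\varepsilon_1=\varepsilon_0/2$ yields, for large $d$, a Gaussian sampler with error $\varepsilon_0$ and the same number of queries. The theorem then follows with $c=c_0/5$.

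**Binomial estimates.** Let $\varphi$ be the standard normal density. On the lattice $s=(2j-N)/\sqrt N$, $j\in\mathbb Z$, define $r_N$ by

$$\frac{\sqrt N}2\binom Nj2^{-N}=\varphi(s)\,r_N(s),$$

with $r_N=0$ unless $0\le j\le N$. Put $t=s/\sqrt N$ and $J(t)=\sum_{l\ge2}\frac{t^{2l}}{2l(2l-1)}$, so that $t^4/12\le J(t)\le t^4$ on $[-1,1]$.

For $t^2\le\frac12$, Stirling's formula with its usual two-sided remainder gives

$$\log r_N(s)=-\tfrac12\log(1-t^2)-NJ(t)-\eta,\qquad0\le\eta=O(1/N).$$

In this range, therefore,

$$|\log r_N(s)|=O\big((1+s^4)/N\big),\qquad\log r_N(s)\le t^2-Nt^4/12\le3/N.$$

For $\frac12<t^2\le1$, the entropy bound on binomial coefficients gives $r_N(s)\le2\sqrt Ne^{-N/48}$. Thus $r_N\le e^{3/N}$ everywhere once $N$ is large.

**Comparison of densities.** For $x\in\mathbb R^k$, let $s=s(x)$ be the nearest point of the product lattice. Then $\|s-x\|\le\sqrt{k/N}=1/k$. The density of $Y$ relative to $\mathcal N(0,\Lambda^{-1})$ is proportional to

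$$\mathcal R(x)=\exp\big(\tfrac12x^\top\Lambda x-\tfrac12s^\top\Lambda s\big)\prod_{j=1}^kr_N(s_j).$$

Take $x=\Lambda^{-1/2}\xi$ with $\xi$ standard Gaussian. The exponent has absolute value at most $\|\xi\|/k+1/(2k^2)$, which tends to zero in probability. Each $x_j$ has variance at most $\kappa$, so

$$\mathbb E\sum_j\frac{1+s_j^4}N=O(\kappa^2/k^2).$$

In particular, $\max_js_j^2\le N/2$ with probability tending to one. The binomial estimates now show that $\mathcal R\to1$ in probability, uniformly in $\Lambda$.

They also give $\mathbb E\mathcal R^2\le e^{7/k^2}\,\mathbb Ee^{2\|\xi\|/k}=O(1)$. Hence $\mathbb E|\mathcal R-1|\to0$ uniformly in $\Lambda$. The same then holds for the normalized density $\mathcal R/\mathbb E\mathcal R$, which proves (18). ∎
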